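# Fictitious Play Can Have No Small-Step Limit on a Set of Beliefs of Full Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gottinger showed that discrete fictitious play approaches its continuous-time version as the step size tends to zero, provided the continuous path meets finitely many ties, each between two strategies of one player. We ask how many initial beliefs can violate this conclusion. Take any game close enough to rock-paper-scissors with a win worth at least twice a loss. We prove that the beliefs from which the discrete path has no limit at a given later time form a set of Hausdorff dimension four, the dimension of the strategy space. This is sharp: in nondegenerate two-player games such beliefs have measure zero, and they have codimension at least one if the game is zero-sum or a player has two strategies. In an open set of 6×3 games, there is also a set of beliefs of full dimension from which each of three strict equilibria is reached for arbitrarily small step sizes.

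Keywords: Fictitious Play, Discretization, Hausdorff Dimension, Equilibrium Selection.

## 1. INTRODUCTION

A learning rule selects among equilibria by assigning an outcome to each initial belief. If the rule is studied through a continuous-time model, this assignment should not depend on the exact length of a very short period.

Gottinger studies this question for fictitious play, the rule of Brown (1951) and Robinson (1951). He defines weak solutions of the continuous dynamics and shows (his Theorem 5.2) that the discrete dynamics approximates them, under two hypotheses. The path must avoid multiple ties, and it must meet ties only finitely often. In a nondegenerate two-player game, the beliefs that lead to a multiple tie after finitely many switches lie on countably many hyperplanes. We show that the second hypothesis hides a much larger set, on which the discrete paths do not converge at all. Consequently, no other definition of a solution can extend the theorem to that set.

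The closest earlier work concerns deformations of the game of Shapley (1964). Sparrow, van Strien and Harris (2008) showed that continuous solutions need not be unique at the mixed equilibrium. Van Strien and Sparrow (2011) found, in an open set of 3×3 games, uncountably many "dithering" orbits that reach the equilibrium in finite time, with much freedom in the lengths of the dithering periods. The mechanism in our Section 4 is theirs. Their theorems concern the continuous flow and do not estimate the dimension of these orbits. Krishna and Sjöström (1998) showed that, generically, cyclic convergence to such an equilibrium occurs only from a null set. Benaïm, Hofbauer and Sorin (2005) relate discrete paths to the *set* of solutions of a differential inclusion, which does not say whether one solution is selected.

Our contributions are the dimension estimate and, principally, the behaviour of the discrete paths. Non-uniqueness of the continuous solution does not by itself make them diverge. The initial belief and the tie-breaking rule are fixed, so the only perturbations available are the rounding errors of a uniform time grid. We show that these errors do not cancel, and that the choice of step size alone can steer them.

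Section 2 sets up the models. Section 3 gives the upper bounds (Theorem 3.1). Section 4 constructs a set of full dimension with infinitely many switches in finite time (Theorem 4.2). The main result is Theorem 5.5. Section 6 applies the construction to equilibrium selection, and Section 7 concludes.

## 2. THE DISCRETE AND CONTINUOUS FICTITIOUS PLAY MODELS

There are two players, with payoff matrices $A$ and $B$. The space $S$ of mixed profiles $x=(x^{(1)},x^{(2)})$ has dimension $d$. Let $\Gamma(x)$ be the pair of pure best responses, with ties going to the smallest index. We scale time so that play starts at $t=1$, and put $y(t)=tx(t)$. The *scores* of the two players are $X=Ay^{(2)}$ and $Y=B^{\top}y^{(1)}$.

**Definition.** The *discrete dynamics* with step $h=1/N$ and initial belief $x$ is

$$y(1)=x,\qquad y(t+h)=y(t)+h\,\Gamma(y(t)/t).$$

We interpolate $y$ linearly and write $\Psi_N(t)=y(t)/t$. Interpolating the beliefs instead changes $\Psi_N$ by $O(h)$. The *continuous dynamics* is $\dot y=\Gamma(y/t)$.

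In Gottinger's notation, $D_2$ is the set where some player has at least two best responses, $D_3$ where some player has at least three, and $D_{22}$ where both have at least two. A point of $D_2\setminus(D_3\cup D_{22})$ is a *simple tie*.

**Definition.** A game is *nondegenerate* if the entries in each column of $A$ are distinct, the entries in each row of $B$ are distinct, and $D_3$ has codimension at least two.

Generic games are nondegenerate. At a simple tie of such a game, the difference of the tied scores changes at a nonzero rate, which depends only on the opponent's strategy. The path therefore crosses the tie, and it is unique in both time directions. The *weak solution* $\phi(t)=y(t)/t$ follows the dynamics through these crossings. By convention it stays put once it reaches $D_{22}$.

**Definition.** An initial belief is

- *regular* if $\phi$ meets only simple ties, finitely many in each bounded interval;
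- *Zeno* if this holds on $[1,t]$ for every $t<\tau$, but the ties accumulate at a finite time $\tau$;
- *divergent* if, for some $t$, $\Psi_N(t)$ has no limit as $N\to\infty$.

While one player keeps his strategy, the other's scores are affine in time. Thus both players switch infinitely often on a Zeno path, and $\phi(\tau)\in D_{22}$.

**Lemma 2.1.** In a nondegenerate game, consider a piece of a continuous path with finitely many ties, all simple and none at its final time. For small $h$, a discrete path that starts nearby makes the same switches. Its $j$-th switch follows its own arrival at the tie after a *delay* $\delta_j$. Here $\delta_j/h$ lies in $[0,1)$ or in $(0,1]$, according to the order of the two strategies. The switching times and the endpoint are affine functions of the starting point and the delays, and zero delays give the continuous path.

*Proof.* Use induction on the switches. Between switches the two paths have the same constant velocity. They meet the next tie hyperplane transversally, so the meeting time is affine in the earlier data. The discrete path switches at the first grid time at or after the meeting, or strictly after it if the tie is broken in favour of the old strategy. ∎

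In particular, regular beliefs are not divergent. This is the two-player case of Gottinger's theorem.

## 3. UPPER BOUNDS FOR THE EXCEPTIONAL SET

This section serves to show that the later examples are sharp. Uniqueness for almost every belief is stated by Sparrow et al. (2008, Corollary 2.1). The volume argument below follows Aizenman (1978) and Swenson, Murray and Kar (2018). Part (c) uses the usual zero-sum Lyapunov function, and a reduction to the plane in the spirit of Berger (2005).

**Theorem 3.1.** In a nondegenerate two-player game:

(a) The beliefs that are neither regular nor Zeno lie on countably many hyperplanes.

(b) The Zeno beliefs have Lebesgue measure zero.

(c) There are no Zeno beliefs if the game is zero-sum or a player has two strategies.

Hence the divergent beliefs have measure zero, and in case (c) they have dimension at most $d-1$.

*Proof.* (a) Such a path reaches $D_3\cup D_{22}$ after finitely many switches. At that time $y$ lies in one of finitely many linear subspaces of dimension at most $d-1$. Fix the subspace and the itinerary, and go backwards. Adding multiples of a velocity raises the dimension by at most one. Intersecting with the preceding, transversal, tie hyperplane lowers it by one. So $y(1)$ lies in a proper linear subspace of the $(d+1)$-dimensional span of $S$.

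(b) On beliefs whose paths have finitely many ties up to time $t$, all simple, the map $x\mapsto y(t)$ is injective and piecewise affine. A switch from velocity $v$ to $v'$ across a hyperplane with normal $n$ contributes the matrix $I+(v'-v)n^{\top}/(n\cdot v)$. A player's scores do not depend on his own strategy, so $n\cdot(v'-v)=0$. Thus the determinant is one.

A Zeno path with $1+\epsilon\le\tau\le t_1$ spends time $\epsilon$ within distance $O(\epsilon)$ of $D_{22}$ before time $\tau$. This neighbourhood has volume $O(\epsilon^2)$. By Fubini's theorem, the corresponding beliefs have volume $O(\epsilon)$. Let $\epsilon\to0$ and then $t_1\to\infty$.

(c) Suppose that a Zeno path exists. Take $t$ so close to $\tau$ that only strategies used infinitely often occur in $[t,\tau]$, and discard the others. Each player's remaining strategies are tied at $\tau$.

Let $B=-A$, and let $\pi,\rho$ be the frequencies of play on $[t,\tau]$. Both have full support. Since $\max X+\max Y$ is constant, $\min_i(A\rho)_i=\max_j(\pi^{\top}A)_j$. The number $\pi^{\top}A\rho$ lies between the two sides, so all $(A\rho)_i$ are equal. The remaining rows are then tied at every such $t$, a contradiction.

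Now let player 1 have two strategies, and let $\pi\in(0,1)$ be the frequency of row 1 on $[t,\tau]$. Player 2's strategy at time $t$ minimizes $\pi B_{1j}+(1-\pi)B_{2j}$. Hence the derivative of $X_1-X_2$ is a bounded step function $k(\pi)$.

While row 1 is played, $(\tau-t)(1-\pi)$ is constant and $\pi$ falls, say from $\pi_+$ to $\pi_-$. During this fall $X_1-X_2$ is a positive multiple of

$$K(\pi)=\int_\pi^{\pi_+}k(s)(1-s)^{-2}\,ds.$$

So $K$ is positive between $\pi_-$ and $\pi_+$ and vanishes at both. During the following rise $(\tau-t)\pi$ is constant. With the decreasing function $W(s)=(1-s)^2/s^2$, the difference $X_1-X_2$ is then a positive multiple of

$$\int_{\pi_-}^{\pi}k(s)s^{-2}\,ds=-K(\pi)W(\pi)-\int_{\pi_-}^{\pi}K|W'|\,ds.$$

This is negative up to and including $\pi_+$, so the rise passes $\pi_+$. By symmetry the next fall passes $\pi_-$. Thus the intervals $[\pi_-,\pi_+]$ increase. So do the functions $K$, which differ by constants, and hence so does $\int_{\pi_-}^{\pi_+}K|W'|$. The integrand $k(s)s^{-2}$ is bounded above the first value of $\pi_+$. Each rise therefore increases $\pi_+$ by at least a fixed amount, which contradicts $\pi_+<1$. ∎

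## 4. A ZENO SET OF FULL DIMENSION

**Definition.** In the game $G(a,b)$ both players have strategies $\mathbb Z_3$, and $i+1$ beats $i$. A win pays $a$, a draw $0$ and a loss $-b$. We assume $a>b>0$ and normalize $a+b=1$.

Every nearby game is nondegenerate and has a completely mixed equilibrium $\bar x$. The four independent score differences are linear coordinates for $z(t)=t(x(t)-\bar x)$. The dynamics of $z$ is autonomous, and it commutes with scaling $z$, time and $h$ by a common factor.

A player who uses $i$ has two *gaps*: the lead of the score of $i$ over that of $i+1$, and over that of $i-1$. In $G(a,b)$ they change at the rates

$$(1,a)\ \text{ when winning},\qquad(-a,b)\ \text{ when drawing},\qquad(-b,-1)\ \text{ when losing}.$$

When a gap closes, the player switches to the corresponding strategy and his two gaps are interchanged.

For $k\in\mathbb Z_6$, let $R_k$ be the open region in which the loser plays $k$ and the winner plays $k+1$, modulo 3. The loser is player 1 for even $k$ and player 2 for odd $k$. Write $(p,q)$ for the loser's gaps and $(r,s)$ for the winner's.

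In $R_k$ a path moves along a straight line. We label the line by the value $w=(\xi,U,V)$ of $(p,q,s)$ at its point with $r=0$, which may lie outside $R_k$. In $G(a,b)$ the line is

$$(p,q,s)=(\xi-br,\ U-r,\ V+ar).$$

Put $\theta=U/\xi$ and $\nu=V/\xi$, and define

$$\upsilon=\frac{1-ab}{ab},\qquad \alpha=\frac2b+\frac ba-a=(1+a)\upsilon,\qquad \beta=\frac ab+\frac2a-b=(1+b)\upsilon .$$

Let $\lambda=\beta/\alpha=(1+b)/(1+a)$, so that $\lambda<1$.

**Lemma 4.1.** Fix a small $\epsilon>0$. In $G(a,b)$, a path in $R_k$ on the line $w$ makes the following moves.

- *Hexagon step.* If $a/2<\theta<1/b-\epsilon$ and $V>0$, it enters $R_{k+1}$ on
$$\mathsf Hw=(U,\ V+aU,\ \xi-bU).$$
- *Exit.* If $1/b+\epsilon<\theta<2/b-\epsilon$, it enters $R_{k+1}$ on
$$\mathsf Ew=\big(\xi/b-(a-b^2)v,\ V+a\xi/b+2bv,\ -abv\big),\qquad v=(U-\xi/b)/a.$$
- *Turn.* If $\theta>\alpha+a+\epsilon$, it returns to $R_k$ on
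$$\mathsf Tw=(\xi,\ U-\alpha\xi,\ V+\beta\xi).$$

We call a move *admissible* when its condition holds. In all sufficiently close games, the same conditions give the same itineraries, with linear maps $\mathsf H_k,\mathsf E_k,\mathsf T_k$ that are continuous in the payoffs. Moreover:

(1) $\mathsf T_k$ has the displayed form, with constants $\alpha_k,\beta_k$. Both $\mathsf H_k$ and $\mathsf E_k$ have the form $(f,\,V+g,\,\hat g)$, where $f,g,\hat g$ are linear in $(\xi,U)$.

(2) If $h/\xi$ is below a fixed positive constant, the discrete path makes every admissible move. Each delay $\delta_j$ adds $\delta_j$ times a fixed vector to the new line. For a turn, these vectors have positive $\xi$-coordinate.

*Proof.* If $\theta<1/b$, the gap $q$ closes first, at $r=U$. The loser becomes the winner with gaps $(0,\xi-bU)$, and the other player has gaps $(U,V+aU)$. This gives $\mathsf H$.

If $\theta>1/b$, the gap $p$ closes first and a draw begins. The former loser has gaps $(U-\xi/b,0)$. The former winner has $(\xi/b,s_1)$, where $s_1=V+a\xi/b>0$.

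If $\theta<2/b$, the former loser switches again after time $v$. He now wins, with gaps $(bv,0)$ against $(\xi/b-av,\,s_1+bv)$. This gives $\mathsf E$.

If $\theta>2/b+b/a=\alpha+a$, there are three further switches instead. The gaps just after them are as follows.

| time since last switch | former loser | former winner |
|---|---|---|
| $\xi/(ab)$ | $(U-2\xi/b,\ \xi/a)$, losing | $(s_1+\xi/a,\ 0)$ |
| $\xi/a$ | $(0,\ U-2\xi/b-b\xi/a)$, winning | $(s_1+2\xi/a,\ \xi)$ |
| $\xi$ | $(\xi,\ U-\alpha\xi)$, losing | $(0,\ V+\beta\xi)$ |

This gives $\mathsf T$.

Within each move, consecutive switches are separated by at least a constant times $\xi$. The same lower bound holds for each gap that is decreasing just before or after a switch, apart from the gap that closes. The itineraries therefore persist under small changes of the payoffs and under small delays. The coordinate $V$ affects no switching time, and in a turn neither does $U$. With Lemma 2.1 this proves (1) and (2), except for the assertions about $\xi$ in a turn.

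A turn takes place in a 2×2 subgame. Continue $p$ and $r$ through it as signed score differences. Then $\dot r=\Phi_p$ and $\dot p=-\Phi_r$, where

$$\Phi=\max(c_1p,-c_2p)+\max(c_3r,-c_4r)$$

with positive constants $c_i$. So $\Phi$ is conserved, and in $R_k$ it equals $c_1\xi$. During a delay the path follows the extension of a side of a convex level quadrilateral of $\Phi$. Hence $\Phi$ increases at a positive rate during the delay. ∎

Below, $\epsilon$ is taken small enough for the fixed intervals $I$ and $J$, and the neighbourhood of $G(a,b)$ is chosen afterwards.

**Theorem 4.2.** Let $a>b>0$. In every game sufficiently close to $G(a,b)$, for every $t_1>1$ and every neighbourhood of $\bar x$, the Zeno beliefs in that neighbourhood with $\tau<t_1$ and $\phi(\tau)=\bar x$ have Hausdorff dimension 4.

*Proof.* Write $\mathsf E_k=(f_k,V+g_k,\hat g_k)$, and abbreviate $f_k(1,\theta)$ to $f_k(\theta)$, and likewise for $g_k,\hat g_k$. In $G(a,b)$ the function $f$ decreases from $1/b$ to $b/a$ on $[1/b,2/b]$, and $b/a<\lambda<1/b$. Choose a compact interval $I\subset(1/b,2/b)$ and $\kappa>0$ such that, for all nearby games and all $k$,

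$$\lambda_k:=\beta_k/\alpha_{k+1}<1,\qquad [\lambda_k/(1+\kappa),\ \lambda_k(1+\kappa)]\subset\operatorname{int}f_k(I).$$

We may also assume that $f_k$ is positive and decreasing on $I$, and that $\alpha_k>|I|$.

Fix such a game and a large integer $M$. From now on the positive constants $c,C$ and those in $O(\cdot)$ are independent of $M$.

Take any sequence of integers $m_n\in[M,(1+\kappa)M]$, $n\ge0$. We seek a path whose $n$-th *stage* consists of $m_n$ turns at $R_n$, ending on a line $w_n$ with $\theta_n\in I$, and then an exit. Thus

$$w_{n+1}=L_nw_n,\qquad L_n=\mathsf T_{n+1}^{m_{n+1}}\mathsf E_n .$$

Prescribe the initial value $\nu'_0\in(0,1)$ of $\nu$, and put $\nu'_n=\hat g_{n-1}(\theta_{n-1})/f_{n-1}(\theta_{n-1})$ for $n\ge1$. The recursion becomes

$$f_n(\theta_n)=\frac{m_n\beta_n+\nu'_n+g_n(\theta_n)}{m_{n+1}\alpha_{n+1}+\theta_{n+1}}. \tag{4.1}$$

On $I^{\mathbb N}$ the right side is $\lambda_nm_n/m_{n+1}+O(1/M)$, with Lipschitz constant $O(1/M)$ in the supremum norm. Applying $f_n^{-1}$ gives a contraction of $I^{\mathbb N}$, as in the method of Aubry and Abramovici (1990). So (4.1) has a unique solution, and each $\theta_n$ is at distance at least $c$ from the ends of $I$.

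Start on a line with $\theta=\theta_0+m_0\alpha_0$ and $\nu=\nu_0'$. All the prescribed moves are admissible, and

$$m_{n+1}\xi_{n+1}=(\lambda_n+O(1/M))\,m_n\xi_n. \tag{4.2}$$

The duration of stage $n$, and all gaps during it, are $O(M\xi_n)$. By (4.2) the path is Zeno and reaches $z=0$ at a time $\tau\le1+CM\xi_0$.

Use $(\xi,V,r,U)$ as coordinates for the initial belief. Let $(\xi,V,r)$ range over the open set $0<r,V<\xi<\xi_{\max}$. Let $\mathcal K_M$ be the set of beliefs obtained from sequences $(m_n)$ that contain arbitrarily long runs of the value $M$. We take $\xi_{\max}$ so small that $\mathcal K_M$ lies in the given neighbourhood and $\tau<\min(t_1,2)$.

Fix $(\xi,V,r)$, and suppose that two sequences first differ at index $n$. Their values of $\theta_n+m_n\alpha_n$ differ by at least $\alpha_n-|I|\ge c$. In the coordinates $(\theta,\nu)$, turns are translations and exits are $O(M)$-Lipschitz on $I\times[0,CM]$. The two initial values of $U$ therefore differ by at least $c\xi(CM)^{-n}$.

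Let $M'\ge\kappa M$ be the number of symbols, and put $\gamma=\log M'/\log(CM)$. Reading $(m_n-M)$ as an expansion in base $M'$ gives a $\gamma$-Hölder map from the slice of $\mathcal K_M$ onto a subset of $[0,1]$ of full measure. Each slice thus has positive $\mathcal H^\gamma$-measure.

For a Lipschitz map $F:\mathcal K\to\mathbb R^3$ one has $\int^*\mathcal H^\gamma(F^{-1}(y))\,dy\le C\,\mathcal H^{3+\gamma}(\mathcal K)$ (Mattila, 1995, Theorem 7.7). Hence $\dim\mathcal K_M\ge3+\gamma$, which tends to 4 as $M\to\infty$. ∎

## 5. DIVERGENCE OF THE DISCRETE DYNAMICS

Throughout this section $M$ is large and $x\in\mathcal K_M$ is fixed. We use the norm $\|w\|=|\xi|+|U|+|V|/M$ and the vector $e=(0,-1,0)$.

**Lemma 5.1.** There are vectors $u_n=e+O(1/M)$ with $U$-coordinate $-1$, functionals $\ell_n$ of norm $O(1)$ with $\ell_n(u_n)=1$, and numbers $\Lambda_n\ge cM$, such that $u_0=e$ and $L_nu_n=\Lambda_nu_{n+1}$. With $\Pi_n=\Lambda_0\cdots\Lambda_{n-1}$ and a constant $C_1$ independent of $M$,

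$$L_{n-1}\cdots L_kw=\frac{\Pi_n}{\Pi_k}\,\ell_k(w)\,u_n+O(C_1^{\,n-k}\|w\|)\qquad(k\le n). \tag{5.1}$$

*Proof.* By Lemma 4.1,

$$L_nw=M\ell^0_n(w)\,e+O(\|w\|),\qquad \ell^0_n(w)=\big(m_{n+1}\alpha_{n+1}f_n(\xi,U)-V\big)/M.$$

Here $\|\ell_n^0\|\le C$, and $\ell^0_n(e)\ge c$ because $f_n$ is decreasing. So $L_n$ sends each vector near $e$ to a multiple, at least $cM$, of a vector $e+O(1/M)$. This defines $u_n$ and $\Lambda_n$ inductively.

Let $C'=1+\sup_n\|\ell_n^0\|/\ell^0_n(e)$, and consider the functionals with $\ell(e)=1$ and $\|\ell\|\le C'$. For these, $\ell L_n$ is proportional to $\ell^0_n/\ell^0_n(e)+O(1/M)$, so after normalization it lies in the same compact set. By compactness there is a sequence with $\ell_{n+1}L_n$ proportional to $\ell_n$ for all $n$. Rescale it so that $\ell_n(u_n)=1$.

On $\ker\ell_n$ we have $\ell^0_n(w)=O(\|w\|/M)$. Thus $L_n$ maps $\ker\ell_n$ into $\ker\ell_{n+1}$ with norm at most $C_1$. Splitting $w$ along $u_k$ and $\ker\ell_k$ gives (5.1). ∎

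We enlarge $C_1$ so that it exceeds 2 and all values of the $f_k$ on $I$. We take $M$ so large that $\Lambda_n\ge2C_1$. Choose $\sigma_0\in(0,1)$, independent of $M$, so that

$$\|w-w_k\|\le3\sigma_0\xi_k\quad\Longrightarrow\quad\theta\in I\ \text{ and }\ \xi_k/2\le\xi\le2\xi_k. \tag{5.2}$$

The next lemma says that the step size can be used to produce a prescribed deviation.

**Lemma 5.2. Steering.** Let $0<\sigma\le\sigma_0$ and $0<\eta<1$. For every large $n$ there is $h=1/N\le\eta\xi_n$ such that the discrete path from $x$ makes the same moves as $\phi$ up to the line $w_n$, and its own line $\tilde w_n$ then satisfies

$$\|\tilde w_n-w_n-\sigma\xi_nu_n\|\le\eta\,\xi_n .$$

Its $k$-th stage, for $k\le n$, lasts $O(M\xi_k)$.

*Proof.* As long as the itineraries agree, $\Delta_k=\tilde w_k-w_k$ satisfies $\Delta_0=d_0$ and $\Delta_k=L_{k-1}\Delta_{k-1}+d_k$. Here $d_k$ is a fixed linear function of the delays between $w_{k-1}$ and $w_k$, and $\|d_k\|\le CM^2h$. By (5.1),

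$$\Delta_k=hF_k\Pi_ku_k+O(M^2C_1^kh),\qquad F_k=\sum_{i\le k}\frac{\ell_i(d_i)}{h\Pi_i}. \tag{5.3}$$

*Step 1. The errors do not cancel.* Consider a delay $\delta$ in a turn that is followed by $i$ further turns of stage $k$. It contributes $\delta\,\mathsf T_k^iw$ to $d_k$, where $w$ is one of finitely many vectors with positive first coordinate $\xi$. Now $\mathsf T_k^iw=i\alpha_k\xi e+O(1)$ and $\ell_k(e)=1+O(1/M)$. So the contribution to $\ell_k(d_k)$ is at least $(ci-C)\delta$, and this bound is negative for only boundedly many $i$. The two delays of an exit contribute $O(Mh)$. Hence

$$\ell_0(d_0)\ge cM\delta_1-Ch,\qquad \ell_k(d_k)\ge-CMh\quad(k\ge1),$$

where $\delta_1$ is the very first delay. Since $\Pi_k\ge cM2^{k-1}$ for $k\ge1$, we obtain for large $M$

$$\delta_1\ge h/4\quad\Longrightarrow\quad F_k\ge1\ \text{ for all }k. \tag{5.4}$$

*Step 2. The errors recur.* Choose $K$ so that $|F_k-F_K|\le\eta/8$ for all $k\ge K$, whatever the delays. Let $\boldsymbol\tau=(\tau_1,\dots,\tau_j)$ be the switching times of $\phi$ up to $w_K$, and let $\boldsymbol\delta$ be the corresponding delays.

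For large $N$, Lemma 2.1 shows that the discrete switching times are $\boldsymbol\tau+\mathbf C\boldsymbol\delta$, where $\mathbf C$ is a fixed lower triangular matrix with unit diagonal. These times lie on the grid, so

$$\mathbf C(N\boldsymbol\delta)\equiv-N\boldsymbol\tau\pmod{\mathbb Z^j}.$$

The vector $N\boldsymbol\delta$ lies in a fixed half-open unit cube. By triangularity, $\mathbf C$ maps this cube continuously and bijectively onto the torus $\mathbb R^j/\mathbb Z^j$.

Let $\mathbb G$ be the closed subgroup of the torus generated by $\boldsymbol\tau$. Since $1<\tau_1<2$, its first projection is a nontrivial subgroup of the circle. The set $O\subset\mathbb G$ of points with first coordinate in $(1/4,3/4)$ is therefore open and nonempty.

Cut the cube into finitely many boxes on each of which $F_K$, a linear function of $N\boldsymbol\delta$, varies by at most $\eta/8$. Their images are $\sigma$-compact and cover $O$. By Baire's theorem one image contains a nonempty open subset of $O$. Rotation by $-\boldsymbol\tau$ is minimal on $\mathbb G$, so $-N\boldsymbol\tau$ visits this subset with bounded gaps in $N$. By (5.4), there are a number $F\ge1$ and a set $\mathcal N$ of integers with bounded gaps such that

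$$|F_k-F|\le\eta/4\qquad(N\in\mathcal N,\ k\ge K),$$

as long as the itineraries agree.

*Step 3. Choice of the step.* For large $n$, take $N\in\mathcal N$ nearest to $F\Pi_n/(\sigma\xi_n)$. Then $hF\Pi_n/\xi_n\to\sigma$ and $hC_1^n/\xi_n\to0$ as $n\to\infty$. Both $\Pi_k/\xi_k$ and $C_1^k/\xi_k$ increase with $k$.

Suppose that the itineraries agree up to $w_k$, where $K\le k<n$. By (5.1) and (5.3),

$$\|\Delta_k\|\le2\sigma\xi_k,\qquad\|L_k\Delta_k\|\le2\sigma\xi_{k+1}.$$

By (5.2) the exit from $\tilde w_k$ is admissible. After this exit and $i<m_{k+1}$ turns, the discrete line is $\mathsf T_{k+1}^{\,i-m_{k+1}}w$ for some $w$ within $2\sigma\xi_{k+1}+O(M^2h)$ of $w_{k+1}$. By (5.2) again, its first coordinate is within a factor 2 of $\xi_{k+1}$, and its $\theta$ is at least $\alpha_{k+1}+\min I$. So the next turn is admissible.

By induction the itineraries agree up to $w_n$, with the stated durations. Finally, (5.3) at $k=n$ gives the estimate. ∎

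From now on assume $a\ge2b$. In $G(a,b)$ the hexagon step acts by

$$(\theta,\nu)\mapsto(a+\nu/\theta,\ 1/\theta-b).$$

Put $\bar\nu=1/a-b=b\upsilon$. Choose $\theta_+$ just below $1/b$, then $0<\nu_-<1/\theta_+-b$, and then $\theta_-\in(a,a+b\nu_-)$ close to $a$. Let

$$J=[\theta_-,\theta_+],\qquad Q=J\times[\nu_-,\bar\nu].$$

For $\theta\in J$ the new value of $\nu$ lies in $(\nu_-,\bar\nu)$. Also $a+\bar\nu/a<1/b$, because $b<a^2$. So hexagon steps map $Q$ into its interior. Both properties persist in nearby games.

**Lemma 5.3. Escape.** Let the game be sufficiently close to $G(a,b)$, with $a\ge2b$. Let $(w^*,u^*)$ be a limit point of $(w_n/\xi_n,u_n)$ along multiples of 6. For some $\sigma\in(0,\sigma_0]$, finitely many admissible moves take $w^*+\sigma u^*$ to a line of $R_0$ with $(\theta,\nu)$ in the interior of $Q$.

*Proof.* An *arc of level* $m\ge1$ is a continuous path of lines of $R_k$, lying in $J\times[m\beta_k,m\beta_k+\bar\nu]$, whose $\theta$-coordinate covers $J$.

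As $\sigma$ runs through $[\sigma_0/2,\sigma_0]$, the line $w^*+\sigma u^*$ has $\theta=\theta^*-\sigma+O(1/M)\in I$ and $\nu=\nu^*+O(1)$, where $\nu^*\ge cM$. After an exit, $\nu=O(1)$, while $\theta$ exceeds $cM$ and sweeps an interval of length at least $cM$. So for some $m\ge cM$, applying $m$ turns to a subpath gives a path that covers $J$ and has $\nu=m\beta_1+O(1)$. After a hexagon step, $\theta$ again sweeps a length at least $cM$, and now $0<\nu<\bar\nu$. Further turns give an arc of some level.

It remains to lower the level. In $G(a,b)$, with $J$ replaced by $[a,1/b]$, a hexagon step maps an arc of level $m$ to a path on which $(\theta-a)/\upsilon$ covers $[l_m,r_m]$, where

$$l_m=b(1+b)m+b^2,\qquad r_m=(1+b)m/a.$$

Note that $1/b-a=a\upsilon$. If $l_m<a$, the end $\theta=\theta_+$ of the arc lands in the interior of $Q$. For the lower bound here we use $b\beta>b\nu_-$. If instead

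$$l_m<i(1+a)\quad\text{and}\quad i(1+a)+a<r_m, \tag{5.5}$$

then $i$ turns applied to a subpath give an arc of level $i$.

*Case 1.* $2/3\le a\le4/5$. Here $l_m\le(4m+1)/9$ and $r_m\ge3m/2$, so $l_1<a$. For $m\ge2$ take $i=\lfloor m/2\rfloor$. Then $i(1+a)\ge5m/9$ and $i(1+a)+a\le1.3m$.

*Case 2.* $a>4/5$. Here $l_m\le(6m+1)/25$ and $r_m>m$, so $l_m<a$ for $m\le3$. For $m\ge4$ take $i=\lfloor m/3\rfloor$. Then $i(1+a)\ge9m/25$ and $i(1+a)+a\le11m/12$.

In both cases (5.5) holds with a margin proportional to $m$. Passing to the true interval $J$ and to a nearby game changes each quantity by an arbitrarily small multiple of $m$. So one neighbourhood of $G(a,b)$ serves for all $m$.

The level thus decreases until a point enters the interior of $Q$. At most five more hexagon steps bring it to $R_0$. ∎

The map $P=\mathsf H_5\cdots\mathsf H_0$ sends the nonzero points of the cone $\hat Q$ over $Q$ into its interior. By the Perron–Frobenius theorem for cones (Vandergraft, 1968), $P$ has a simple, strictly dominant eigenvalue $\mu_G>0$. It has an eigenvector $w^+\in\operatorname{int}\hat Q$, which we normalize by $\xi=1$. It also has an eigenfunctional $\ell^+$ that is positive on $\hat Q\setminus\{0\}$, with $\ell^+(w^+)=1$.

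Put $\lambda_G=\lambda_0\cdots\lambda_5$. We claim that, near $G(a,b)$,

$$1<\mu_G<1/\lambda_G<\mu_G^2. \tag{5.6}$$

By continuity it suffices to treat $G(a,b)$. There $\lambda_G=\lambda^6$ and $\mu_G=\mu^6$, where $\mu$ is the positive root of $\chi(s)=s^3-as^2+bs-1$. This polynomial is negative on $[0,1]$ and increasing on $[1,\infty)$. Let $s=\lambda^{-1/2}\in(1,\sqrt2)$. Substituting $a=(2s^2-1)/(s^2+1)$ gives

$$(s^2+1)\chi(s^2)=(s^2-1)(s^6+1)>0,$$

$$(s^2+1)\chi(s)=(s-1)\big(s^2(s^2-s-1)-(s-1)\big)<0.$$

Hence $s<\mu<s^2$, which proves (5.6).

**Definition.** For $\omega>0$, the *Shapley spiral* $\zeta_\omega$ is the continuous path in $z$-space that makes only hexagon steps and whose lines in $R_0$ are $\omega\mu_G^jw^+$, $j\in\mathbb Z$. Its rounds with $j\le0$ have finite total duration, so we parametrize it by $t\ge0$ with $\zeta_\omega(0)=0$. Its *phase* is $\log\omega$ modulo $\log\mu_G$.

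We have $\zeta_\omega(t)=\omega\zeta_1(t/\omega)$. A nonzero point of a spiral determines its future, so spirals of different phases meet only at $0$.

**Theorem 5.4.** Let the game be sufficiently close to $G(a,b)$, with $a\ge2b$. Let $M$ be large and $x\in\mathcal K_M$. There are $\omega>0$ and $\lambda_*=\lambda_G+O(1/M)$ with the following property. For each integer $l\ge0$, a subsequence of $\Psi_N$ converges locally uniformly to the path that equals $\phi$ on $[1,\tau]$ and equals

$$\bar x+\zeta_{\omega\lambda_*^l}(t-\tau)/t\qquad\text{for }t\ge\tau .$$

*Proof.* Choose multiples $n_i\to\infty$ of 6 such that $m_n=M$ for $|n-n_i|\le i$. Inside such a run, (4.1) and $L_n$ have period 6. By the contraction estimate, $|\theta_{n+6}-\theta_n|$ is at most half the largest such difference at $n-1,n,n+1$. It therefore tends to zero at $n=n_i+j$, for each fixed $j$.

Likewise, take $k=n_i-i$. The vector $L_{n-1}\cdots L_ku_{k+6}$ is a multiple of $u_{n+6}$, and $\ell_k(u_{k+6})=1+O(1/M)$. So (5.1) gives $u_{n+6}-u_n\to0$ at $n=n_i+j$.

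After passing to a subsequence we have, for every $l$,

$$w_{n_i+6l}/\xi_{n_i+6l}\to w^*,\qquad u_{n_i+6l}\to u^*,\qquad\xi_{n_i+6l}/\xi_{n_i}\to\lambda_*^l.$$

By (4.2), $\lambda_*=\lambda_G+O(1/M)$. We may also assume that $\xi_{n_i}\mu_G^{k_i}\to\omega_0>0$ for some integers $k_i\to\infty$.

Lemma 5.3 gives $\sigma$ and admissible moves that lead from $w^*+\sigma u^*$ to some $\hat w\in\operatorname{int}\hat Q$. Fix $l$ and put $\rho_i=\xi_{n_i+6l}$. By Lemma 5.2 there are steps $h_i=o(\rho_i)$ for which the discrete path reaches the line $\rho_i(w^*+\sigma u^*+o(1))$. Admissibility is an open condition, so the path goes on to the line $\rho_i(\hat w+o(1))$.

Each further round acts by $w\mapsto Pw+O(h_i)$. The value of $\ell^+$ increases from round to round, so the relative errors stay small and the path stays in $\hat Q$. After $k$ rounds its line is

$$\rho_iP^k(\hat w+o(1))+O(h_i\mu_G^k).$$

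For $k=k_i+j$ with $j\in\mathbb Z$ fixed, this tends to $\omega\lambda_*^l\mu_G^jw^+$, where $\omega=\omega_0\ell^+(\hat w)$.

It remains to match the times. The first $K$ stages converge to those of $\phi$, by Lemma 2.1. The part between stage $K$ and round $k_i+j$ lasts $O(M\xi_K+\omega\mu_G^j)+o(1)$. This is arbitrarily small for large $K$ and very negative $j$. Since speeds are bounded, the stated convergence follows. ∎

**Theorem 5.5. Divergence in Full Dimension.** Let $a\ge2b>0$. There is an open set of 3×3 games containing $G(a,b)$ with the following property. For each game in it there is $c>0$ such that, for every $t_1>1$ and every neighbourhood of $\bar x$, the initial beliefs in that neighbourhood for which

$$\limsup_{N,N'\to\infty}|\Psi_N(t)-\Psi_{N'}(t)|\ge c\,(1-1/t)\qquad\text{for all }t\ge t_1$$

form a set of Hausdorff dimension 4.

*Proof.* By (5.6), for large $M$ the number $\log\lambda_*$ is bounded away from the multiples of $\log\mu_G$. The point $\zeta_\omega(t)/t$ is a continuous injective function of $\log(t/\omega)$ modulo $\log\mu_G$. By compactness,

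$$|\zeta_\omega(t)-\zeta_{\omega\lambda_*}(t)|\ge2ct,$$

with $c$ independent of $M$, $\omega$ and $t$. Take $\xi_{\max}$ so small that $\tau\le(1+t_1)/2$. Theorem 5.4 with $l=0$ and $l=1$ then gives the inequality on $\mathcal K_M$. Finally, $\dim\mathcal K_M\to4$. ∎

Letting $b\to0$ shows that such games occur arbitrarily close to Shapley's.

## 6. EQUILIBRIUM SELECTION: EXAMPLE

In Gottinger's 2×2 coordination example, two line segments separate the basins of the strict equilibria. In a somewhat larger game, the phase of a spiral can decide which equilibrium is reached.

Start with the *core* game $G(2/3,1/3)$, and give player 1 three extra rows $j^*$, $j\in\mathbb Z_3$. Row $j^*$ yields the payoff pair $(2K,1)$ against column $j$ and $(-K,0)$ against the other columns, where $K>1$. The three profiles $(j^*,j)$ are strict equilibria.

**Theorem 6.1.** For a suitable $K$, every 6×3 game sufficiently close to this one has a set of initial beliefs $x$, of Hausdorff dimension $7=\dim S$, with the following properties for each $j\in\mathbb Z_3$.

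(1) For infinitely many $N$, the discrete path from $x$ plays $(j^*,j)$ from some time on.

(2) Arbitrarily close to $x$ there is an open set of beliefs whose weak solutions converge to $(j^*,j)$.

Thus the common boundary of the three basins has full dimension.

*Proof.* Follow the core path $x(t)=\bar x+\zeta_1(t-1)/t$. The lead of row $j^*$ over the best core row is

$$Z_j(t)=t\Big(K\big(3x^{(2)}_j(t)-1\big)-\max_i\big(Ax^{(2)}(t)\big)_i\Big),$$

where $A$ is the core matrix and the maximum is at least $1/9$. We have $Z_j(1)<0$. The lead increases while column $j$ is played and decreases otherwise.

For large $K$ there is a first time $t^*$ at which some $Z_j$ vanishes. This time determines $K$, so we can choose $K$ such that $t^*$ is not a switching time. Near $t^*$ one column $j$ is then the strict best response, and $Z_j$ crosses zero while the other two leads stay negative.

Now take a nearby game and a path, discrete or continuous, that is uniformly close to $x(t)$ for as long as it uses core strategies on $[1,t^*+1]$. If the step is small, this path switches to $(j^*,j)$ near $t^*$. It then plays that profile forever, since the equilibrium is strict. Cyclic relabelling maps spirals to spirals. So each of the three equilibria is reached robustly in this way from some phase.

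In the core game $\lambda=4/5$, and $3\mu$ is a root of $s^3-2s^2+3s-27$, hence an algebraic integer. An identity $\mu^k=(5/4)^l$ with positive integers $k,l$ would make $3^k5^l/4^l$ an integer. Thus $\log\lambda/\log\mu$ is irrational. Finitely many multiples of $\log\lambda^6$ therefore form an arbitrarily fine net modulo $\log\mu^6$. The same multiples of $\log\lambda_*$ form a fine net modulo $\log\mu_G$, if the game is close enough and $M$ is large.

The spirals depend continuously on the game and on the phase. Hence, for small $\xi_{\max}$ and every belief in $\mathcal K_M$, Theorem 5.4 supplies subsequences of core paths close enough to each of the three chosen spirals.

For a belief $x$ of the large game near $\bar x$, let $\pi(x)$ be the core belief that gives the same differences of core scores. The map $\pi$ and the three weights on the extra rows form affine coordinates. Until an extra row is chosen, play from $x$ coincides with core play from $\pi(x)$. So (1) holds whenever $\pi(x)\in\mathcal K_M$ and the three weights are small. These beliefs have dimension at least $3+\dim\mathcal K_M$, which tends to 7.

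For (2), use the continuous dynamics and displace the initial line by $\sigma\xi_ne/\Pi_n$. The displacement at $w_k$ is then exactly $\sigma\xi_n(\Pi_k/\Pi_n)u_k$. This gives the conclusion of Lemma 5.2 without delays, and the rest of the argument is unchanged. The displaced path reaches $(j^*,j)$ after finitely many transversal simple ties. Hence so do all paths that start near it. ∎

## 7. CONCLUSIONS

For nondegenerate two-player games, Gottinger's approximation theorem applies to almost every initial belief. In zero-sum games, and when a player has two strategies, the exceptions lie on countably many hyperplanes. Already on an open set of 3×3 games, no bound below the full dimension is possible, however short the time interval and whatever notion of solution is used. On an open set of 6×3 games, the same holds for the beliefs from which the selected strict equilibrium keeps changing as the step size tends to zero. We have not decided whether Theorem 5.5 extends to the range $b<a<2b$, where we prove only Theorem 4.2.

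## References

Aizenman, M., "A Sufficient Condition for the Avoidance of Sets by Measure Preserving Flows in $\mathbb R^n$", *Duke Mathematical Journal* 45, 1978.

Aubry, S. and G. Abramovici, "Chaotic Trajectories in the Standard Map: The Concept of Anti-Integrability", *Physica D* 43, 1990, 199-219.

Benaïm, M., J. Hofbauer and S. Sorin, "Stochastic Approximations and Differential Inclusions", *SIAM Journal on Control and Optimization* 44, 2005, 328-348.

Berger, U., "Fictitious Play in 2×n Games", *Journal of Economic Theory* 120, 2005, 139-154.

Brown, G.W., "Iterative Solution of Games by Fictitious Play", in *Activity Analysis of Production and Allocation* (T.C. Koopmans, Ed.), Wiley, New York, 1951.

Gottinger, H.W., "Game Dynamics and Bounded Rationality".

Krishna, V. and T. Sjöström, "On the Convergence of Fictitious Play", *Mathematics of Operations Research* 23, 1998, 479-511.

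Mattila, P., *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

Robinson, J., "An Iterative Method of Solving a Game", *Annals of Mathematics* 54, 1951, 296-301.

Shapley, L.S., "Some Topics in Two-Person Games", in *Advances in Game Theory*, Princeton University Press, Princeton, 1964.

Sparrow, C., S. van Strien and C. Harris, "Fictitious Play in 3×3 Games: The Transition between Periodic and Chaotic Behaviour", *Games and Economic Behavior* 63, 2008, 259-291; arXiv:0708.3218.

van Strien, S. and C. Sparrow, "Fictitious Play in 3×3 Games: Chaos and Dithering Behaviour", *Games and Economic Behavior* 73, 2011, 262-286; arXiv:0903.4847.

Swenson, B., R. Murray and S. Kar, "On Best-Response Dynamics in Potential Games", *SIAM Journal on Control and Optimization* 56, 2018, 2734-2767; arXiv:1707.06465.

Vandergraft, J.S., "Spectral Properties of Matrices Which Have Invariant Cones", *SIAM Journal on Applied Mathematics* 16, 1968, 1208-1222.
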